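# A Short Proof for Local Distributed Minimum-Cost Multicommodity Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Kamath, Palmon and Plotkin gave a local distributed algorithm for multicommodity flow in an undirected network with $n$ nodes and $m$ edges. On a feasible instance it ships a $(1-\epsilon)$ fraction of every demand after $O(m^2\epsilon^{-2}\log n)$ rounds. Given a budget $B$ that some feasible flow meets, it also keeps the cost within $(1+\delta)B$, after $O(m^2\epsilon^{-2}\delta^{-2}\log(nCU)\log^2(n\delta^{-1}))$ rounds, where $C$ and $U$ bound the costs and capacities.

We derive both bounds from one inequality for a quadratic potential function. To do so we replace their update rule by an accelerated gradient step, which is equally local. For $k$ source-sink pairs, non-negative costs and $0<\epsilon,\delta\le1$, the proof gives the smaller bound of
$$O\left(m\sqrt{k}\,\epsilon^{-1}\delta^{-1/2}\log\frac{n}{\epsilon\delta}+mn\right)$$
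synchronous rounds, with messages of $O(k)$ real numbers. The inequality holds in every state of the algorithm. Hence the same bound covers recovery from an edge failure, as long as a feasible flow within the budget still exists.

## 1 Introduction

In a multicommodity flow problem, several commodities share the edge capacities of one network, and a prescribed amount of each must travel from its source to its sink. In the minimum-cost version every unit crossing an edge is charged for, and the total must fit a budget. A distributed algorithm for the problem is *local* if in each round a node only computes on its own data and exchanges messages with its neighbors.

Kamath, Palmon and Plotkin [5] proved that a local algorithm can solve the problem approximately within the two bounds quoted in the abstract, and can recover from edge failures in the same number of rounds. Their proof uses an exponential potential function of the node excesses. It expands the exponentials to second order, bounds the linear term by path decomposition and convexity, chooses a step that depends on the current potential, and sums over the scales of the potential. Costs call for a second potential function and three types of iteration, counted separately.

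In this paper we reprove these results, for a different local algorithm, from a single recurrence of the form
$$\Phi'\le(1-\sigma)\Phi+\text{constant}.$$
Here $\Phi$ is a sum of squares plus a multiple of the cost, and $\sigma$ is fixed. The recurrence follows by adding two inequalities, with no case analysis. It covers the problem without costs, the problem with costs, and recovery from failures. We also prove the two steps that [5] omits or defers: the distributed conversion of the result into a true flow, and the $O(k\log k)$ implementation of an edge update. No outside theorem is used.

The bound improves as well. If a feasible flow of cost at most $B$ exists and $\epsilon,\delta\le 1$, it is $O(mn\epsilon^{-1}\delta^{-1/2}\log(n/\epsilon\delta))$ for any number of source-sink pairs, independently of $C$ and $U$.

Local algorithms for multicommodity flow originate with Awerbuch and Leighton [2, 3], who balance queues across edges. A quadratic potential already appears in [2]. The simplest earlier argument we know for the problem without costs is that of Li and Saranurak [7], presented for unit capacities. Using multiplicative weights, it leaves excess at most $\epsilon\deg(v)$ at each node $v$ after $O(\epsilon^{-2}\log n)$ iterations, which matches the first bound of [5] once $\epsilon$ is rescaled. It needs a regret bound for exponential weights, and treats neither costs nor failures. Liu [8] applies gradient projection to squared excesses and overloads, with a rate that depends on an instance parameter left unbounded there. Muthukrishnan and Suel [9] proposed adding momentum to the Awerbuch–Leighton method and studied it experimentally. Yu and Neely [12] obtained $O(1/t)$ convergence of time averages for a local proximal algorithm in network utility maximization.

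Our algorithm takes from [5] the use of preflows, the scaling by demands, and the division of an iteration into a node phase and an edge phase. The update is Nesterov's accelerated method [10], in the form of Auslender and Teboulle [1] and Tseng [11], applied to a quadratic penalty. Lan and Monteiro [6] study that combination for general convex programs, and our proof of Theorem 3.2 specializes the standard one-step estimate for such methods.

Our contribution is the observation that this elementary estimate, suitably scaled, gives all of the above guarantees of [5]. Informally, squares lose a factor of $k$ against exponentials, because they measure the sum of the errors of the commodities instead of the largest error. Acceleration takes the square root of the resulting bound $m^2k\epsilon^{-2}$, and since $\sqrt k\le n$ this more than repays the loss. Keeping $\sigma$ constant makes the algorithm forget its past, which gives resilience.

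## 2 Preliminaries and Definitions

The network is an undirected graph $G=(V,E)$ without parallel edges, with $n$ nodes and at most $m$ edges, where $n\le m\le n^2$. Isolated nodes are ignored. Edge $vw$ has capacity $u(vw)\ge0$ and cost $c(vw)\ge0$. Commodity $i\in\{1,\dots,k\}$ has source $s_i$, sink $t_i\ne s_i$ and demand $d_i>0$. Commodities with the same source and sink can be merged and their flow shared proportionally, so we assume $k\le n^2$.

Rounds are synchronous, and nodes compute with real numbers. Each node knows its incident edges, the list of commodities, and the parameters $n,m,\epsilon,\delta,B$, where $0<\epsilon,\delta\le1$.

We measure commodity $i$ in units of $d_i$. Thus a *flow* $f$ assigns a number $f_i(vw)=-f_i(wv)$ to each commodity and edge, meaning that $d_if_i(vw)$ units move from $v$ to $w$. Sums over $E$ count each edge once. The *cost* and the *excesses* of $f$ are
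$$\mathrm{cost}(f)=\sum_{vw\in E}c(vw)\sum_i d_i|f_i(vw)|,\qquad \mathrm{Ex}_i(f,v)=b_i(v)-\sum_{w\sim v}f_i(vw),$$
where $b_i(s_i)=1$, $b_i(t_i)=-1$, and $b_i$ vanishes elsewhere. The cost is convex in $f$, and the vector $\mathrm{Ex}(f)$ of all excesses is affine in $f$.

A *preflow* is a flow that satisfies, on every edge,
$$\sum_i d_i|f_i(vw)|\le u(vw)\qquad\text{and}\qquad |f_i(vw)|\le1\ \text{ for all } i. \tag{1}$$
The preflows form a compact convex set containing the zero flow. A flow is *feasible* if it obeys the capacities (the first condition in (1)) and all its excesses are zero.

We assume throughout that there is a feasible flow $f^*$ of cost at most $B$. After cancelling cycles, each $f_i^*$ is a sum of simple paths of total value 1, so we may take $f^*$ to be a preflow.

No edge contributes more than $B$ to the cost of $f^*$. So each edge of positive cost may lower its capacity to $\min\{u(vw),B/c(vw)\}$. If $B>0$ we then divide all costs by $B$. If $B=0$, the edges of positive cost now have zero capacity, and we set their costs to zero. In either case
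$$\mathrm{cost}(f^*)\le1,\qquad \mathrm{cost}(f)\le m\ \text{ for every preflow } f,$$
and it suffices to achieve cost at most $1+\delta$. The problem without costs is the case $c=0$, $\delta=1$.

For flows $x$, and for vectors $p,q$ indexed by commodities and nodes, put
$$\|x\|^2=\sum_i\sum_{vw\in E}x_i(vw)^2,\qquad \langle p,q\rangle=\sum_i\sum_v\frac{p_i(v)q_i(v)}{2\deg(v)},\qquad \|p\|_V^2=\langle p,p\rangle .$$
Any two preflows $x,y$ satisfy
$$\|\mathrm{Ex}(x)-\mathrm{Ex}(y)\|_V^2\le\|x-y\|^2\le4mk. \tag{2}$$
For the first inequality, let $z=x-y$, apply $\big(\sum_{w\sim v}z_i(vw)\big)^2\le\deg(v)\sum_{w\sim v}z_i(vw)^2$ at each node, and note that each edge has two ends. The second follows from (1).

## 3 The Flow With and Without Costs

In this section we compute a preflow with small excesses and small cost. Section 4 removes the excesses.

**The Algorithm** Set
$$\lambda=\frac{\epsilon^2}{8m},\qquad \sigma=\frac{\epsilon\sqrt\delta}{8m\sqrt k},\qquad\text{so that}\qquad 4mk\sigma^2=\frac{\delta\lambda}{2}.$$
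The state consists of two preflows: the current solution $f$, and a target $g$ toward which $f$ moves. They may start as any preflows, for instance zero. Both ends of an edge store its values of $f$ and $g$. An iteration has two phases.

1. Each node $v$ computes, for every commodity, the *height*
$$h_i(v)=\frac{\mathrm{Ex}_i\big((1-\sigma)f+\sigma g,\ v\big)}{\deg(v)}$$
and sends it to its neighbors.

2. For each edge $vw$, the new target $g'(vw)$ is the vector $x\in\mathbb R^k$ that minimizes
$$\sum_i\Big[\sigma\big(x_i-g_i(vw)\big)^2-\big(h_i(v)-h_i(w)\big)x_i+\lambda\,c(vw)\,d_i|x_i|\Big] \tag{3}$$
subject to the constraints (1) for this edge. The new solution is $f'=(1-\sigma)f+\sigma g'$.

Expression (3) is strictly convex, so both ends of the edge find the same minimizer, and an iteration takes one round. By convexity $f'$ is again a preflow.

**Analysis of the algorithm** Define
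$$F(f)=\|\mathrm{Ex}(f)\|_V^2+\lambda\,\mathrm{cost}(f),\qquad \Phi(f,g)=F(f)+\sigma^2\|g-f^*\|^2 .$$
We first check that a small potential $\Phi$ is enough, and then that $\Phi$ becomes small.

**Theorem 3.1** If $\Phi(f,g)\le(1+\delta)\lambda$, then $\mathrm{cost}(f)\le1+\delta$ and $\sum_v|\mathrm{Ex}_i(f,v)|\le\epsilon$ for every $i$.

*Proof:* All terms of $\Phi$ are non-negative. This gives the cost bound, and also $\|\mathrm{Ex}(f)\|_V^2\le2\lambda$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_v|\mathrm{Ex}_i(f,v)|\Big)^2\le\Big(\sum_v2\deg(v)\Big)\|\mathrm{Ex}(f)\|_V^2\le4m\cdot2\lambda=\epsilon^2. \qquad∎$$

**Theorem 3.2** From any state $(f,g)$, one iteration gives
$$\Phi(f',g')\le(1-\sigma)\,\Phi(f,g)+\sigma(1+\delta/2)\lambda .$$

*Proof:* Let $p=\mathrm{Ex}((1-\sigma)f+\sigma g)$. For any flow $x$,
$$2\langle p,\mathrm{Ex}(x)\rangle=\sum_{i,v}h_i(v)b_i(v)-\sum_i\sum_{vw\in E}\big(h_i(v)-h_i(w)\big)x_i(vw).$$
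Summing (3) over the edges therefore shows that $g'$ minimizes, over all preflows $x$, the function
$$\Psi(x)=\sigma\|x-g\|^2+2\langle p,\mathrm{Ex}(x)\rangle+\lambda\,\mathrm{cost}(x).$$
We bound $\Psi(g')$ from above and from below.

The function $\Psi$ is $\sigma\|x\|^2$ plus a convex function. So for $0<\tau<1$,
$$\Psi(g')\le\Psi\big((1-\tau)g'+\tau f^*\big)\le(1-\tau)\Psi(g')+\tau\Psi(f^*)-\sigma\tau(1-\tau)\|g'-f^*\|^2 .$$
Subtract $(1-\tau)\Psi(g')$, divide by $\tau$, and let $\tau\to0$. Since $\mathrm{Ex}(f^*)=0$ and $\mathrm{cost}(f^*)\le1$, we get
$$\Psi(g')+\sigma\|g'-f^*\|^2\le\Psi(f^*)\le\sigma\|g-f^*\|^2+\lambda. \tag{4}$$

Next put $a=(1-\sigma)\mathrm{Ex}(f)$ and $a'=\mathrm{Ex}(f')$. Then $a'-a=\sigma\,\mathrm{Ex}(g')$ because $\mathrm{Ex}$ is affine, and $\|a'-p\|_V\le\sigma\|g'-g\|$ by (2). Expanding the squares,
$$\begin{aligned}\|a'\|_V^2&=\|a\|_V^2+2\langle p,a'-a\rangle+\|a'-p\|_V^2-\|a-p\|_V^2\\ &\le(1-\sigma)\|\mathrm{Ex}(f)\|_V^2+2\sigma\langle p,\mathrm{Ex}(g')\rangle+\sigma^2\|g'-g\|^2 .\end{aligned}$$
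Together with $\mathrm{cost}(f')\le(1-\sigma)\,\mathrm{cost}(f)+\sigma\,\mathrm{cost}(g')$, this says
$$F(f')\le(1-\sigma)F(f)+\sigma\Psi(g'). \tag{5}$$

Adding $\sigma$ times (4) to (5) gives
$$\begin{aligned}\Phi(f',g')&\le(1-\sigma)F(f)+\sigma^2\|g-f^*\|^2+\sigma\lambda\\&=(1-\sigma)\Phi(f,g)+\sigma\big(\lambda+\sigma^2\|g-f^*\|^2\big).\end{aligned}$$
Finally, $\sigma^2\|g-f^*\|^2\le4mk\sigma^2=\delta\lambda/2$ by (2). ∎

**Theorem 3.3** Let $T=\lceil2\sigma^{-1}\ln(2/\sigma)\rceil$. From any initial state, after any number $t\ge T$ of iterations, the preflow $f$ has $\mathrm{cost}(f)\le1+\delta$ and $\sum_v|\mathrm{Ex}_i(f,v)|\le\epsilon$ for every $i$.

*Proof:* By (2) with $y=f^*$, every state has $\Phi\le4mk+\lambda m+\delta\lambda/2\le5mk$. By Theorem 3.2, after $t\ge T$ iterations
$$\Phi-(1+\delta/2)\lambda\le5mk\,e^{-\sigma t}\le\tfrac54mk\sigma^2<\delta\lambda/2 .$$
Now apply Theorem 3.1. ∎

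## 4 From Preflow to Flow

It remains to discard the part of the preflow that does not run from a source to its sink. This is the classical path decomposition [4], which one token per commodity can carry out.

**Theorem 4.1** Let $f$ be a preflow with $\sum_v|\mathrm{Ex}_i(f,v)|\le\epsilon$ for every $i$. In $3mn$ rounds, with messages of $O(k)$ numbers, the nodes can compute a flow $\hat f$ such that $|\hat f_i(vw)|\le|f_i(vw)|$ everywhere, and each $\hat f_i$ is a sum of $s_i$–$t_i$ paths of total value at least $1-\epsilon$.

*Proof:* The commodities are handled in parallel. Take a copy of $f_i$ and orient each edge along its flow. While some flow leaves $s_i$, a token walks from $s_i$ along edges of positive flow until it repeats a node, reaches $t_i$, or reaches a node that no flow leaves. It has then found a cycle or a path. It determines the smallest flow on it, making one extra lap in the case of a cycle. It then retraces its walk and subtracts that amount from the cycle or path. Paths that end at $t_i$ are added to $\hat f_i$. Each trip takes at most $3n$ rounds and empties an edge, so there are at most $m$ trips.

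The net outflow of $s_i$ starts at $1-\mathrm{Ex}_i(f,s_i)$ and ends non-positive. Cycles do not change it, so the subtracted paths have total value at least $1-|\mathrm{Ex}_i(f,s_i)|$.

The net inflow of a node $v\ne s_i,t_i$ starts at $\mathrm{Ex}_i(f,v)$. It changes only when a path ending at $v$ is subtracted. It then drops by the value of the path but stays non-negative, since no flow leaves $v$. So the paths ending at $v$ have total value at most $|\mathrm{Ex}_i(f,v)|$. The remaining paths end at $t_i$, and their total value is at least $1-\epsilon$. ∎

We can now state the main theorem in the original units.

**Theorem 4.2** In the model of Section 2, suppose that a feasible flow of cost at most $B$ exists. A local algorithm with messages of $O(k)$ numbers finds, in
$$O\left(m\sqrt k\,\epsilon^{-1}\delta^{-1/2}\log\frac n{\epsilon\delta}+mn\right) \tag{6}$$
rounds, a flow that obeys the capacities, conserves each commodity away from its terminals, ships at least $(1-\epsilon)d_i$ units of each commodity $i$, and costs at most $(1+\delta)B$.

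Suppose further that edges fail, appear, or change capacity or cost, that their number never exceeds $m$, and that only the ends of an affected edge are notified. If the network after the last change has a feasible flow of cost at most $B$, then the algorithm finds a flow with the same guarantees within (6) rounds of that change.

*Proof:* The first claim follows from Theorems 3.3 and 4.1, since lowering the values $|f_i(vw)|$ raises neither the load of an edge nor the cost.

For the second claim, the ends of a failed edge discard its variables, and the ends of a new or changed edge set its variables to zero. The constraints (1) concern one edge at a time, so $f$ and $g$ remain preflows. The iteration is well defined even while the instance is infeasible. Hence Theorem 3.3 applies to the state that follows the last change.

Let the iteration run forever. In each round whose number is a multiple of $3mn$, start the procedure of Theorem 4.1 afresh on a copy of $f$. Every copy taken at least $T$ rounds after the last change yields a correct flow, so one is available within $T+6mn$ rounds. ∎

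Since $\sqrt k\le n\le m$ and $\log(n/\epsilon\delta)=O(\epsilon^{-1}\delta^{-1/2}\log n)$, the bound (6) is $O(m^2\epsilon^{-2}\delta^{-1}\log n)$. This implies the bound of [5] with costs. Taking $c=0$ and $\delta=1$ gives its bound without costs.

**Remark:** A change in a demand $d_i$ is handled in the same way. Each edge sets its variables for commodity $i$ to zero when it adopts the new value, and the rounds are counted from the time all edges have done so. Here, as in [5], every edge needs to know the demands.

**Remark:** The budget need not be exceeded at all. Run the algorithm with both error parameters equal to $\epsilon/2$, and divide the output by $1+\epsilon/2$. The result ships at least a $(1-\epsilon)$ fraction of each demand at cost at most $B$, in $O(mn\epsilon^{-3/2}\log(n/\epsilon))$ rounds.

## 5 Implementation of a single iteration

The first phase takes $O(k)$ operations per edge. For the second phase we match the bound stated in [5], by the usual thresholding method. The round bounds above do not depend on this section.

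**Theorem 5.1** Expression (3) can be minimized subject to (1) with $O(k\log k)$ arithmetic operations and comparisons.

*Proof:* Put
$$r_i=g_i(vw)+\frac{h_i(v)-h_i(w)}{2\sigma},\qquad \theta_0=\frac{\lambda\,c(vw)}{2\sigma},\qquad \ell(x)=\sum_id_i|x_i|,$$
and let $Q_\theta(x)=\sum_i(x_i-r_i)^2+2\theta\,\ell(x)$. Up to an additive constant, (3) equals $\sigma Q_{\theta_0}(x)$. Over the cube $[-1,1]^k$, the function $Q_\theta$ with $\theta\ge 0$ is minimized coordinatewise by
$$x_i(\theta)=\mathrm{sign}(r_i)\cdot\min\{1,\max\{0,|r_i|-\theta d_i\}\}.$$
The load $\ell(x(\theta))$ is continuous, non-increasing, eventually zero, and piecewise linear with at most $2k$ breakpoints. Sorting the breakpoints, searching them by bisection, and solving one linear equation gives the least $\theta\ge\theta_0$ with $\ell(x(\theta))\le u(vw)$, in $O(k\log k)$ operations.

Write $x=x(\theta)$. Either $\theta=\theta_0$ or $\ell(x)=u(vw)$. So for every $y$ that satisfies (1), the inequality $Q_\theta(y)\ge Q_\theta(x)$ gives
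$$Q_{\theta_0}(y)-Q_{\theta_0}(x)\ge2(\theta-\theta_0)\big(\ell(x)-\ell(y)\big)\ge0. \qquad∎$$
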